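# Adaptive Stochastic Optimization: From Recursion to a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stochastic optimization (ASO) asks for a cheap policy that covers an objective function in an unknown scenario. Lim, Hsu and Lee gave approximation guarantees for ASO over sets and paths under two conditions, the *marginal likelihood rate bound* (MLRB) and the *marginal likelihood bound* (MLB). This paper derives the guarantees from one potential function and three short lemmas, with no induction and no residual problems. The MLB guarantee improves by a logarithmic factor and no longer needs MLB. The MLRB guarantee holds with its stated ratio for the cost of reaching the goal, and for the total cost whenever the agent can tell that it has reached the goal. A reduction from set cover shows that some such qualification is necessary. The same lemmas also give a short analysis of the original algorithm, Recursive Adaptive Coverage.

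## 1 Introduction

A robot looks for a gas leak in a plant. Each reading changes where it should go next, and each move costs time. Its best strategy is a decision tree that is hard to compute. How can we show that a cheaply computed strategy is nearly as good?

Lim, Hsu and Lee [12] answer this question for pointwise submodular objectives with *Recursive Adaptive Coverage* (RAC). Their analysis has twelve lemmas and a separate track for each of their two conditions. Each track sets intermediate coverage targets, forms residual problems, and relates the optimal policies of those problems by induction.

We replace this machinery with one quantity: the likelihood of the history multiplied by the probability-weighted value still to be covered. The agent repeatedly takes the tour with the best predicted drop in this potential per unit cost. Two facts give the guarantees.

- A tour costs at most its predicted relative drop, times the conditional expected cost of the optimal policy, times a fixed factor.
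- The predicted drops have a small sum along *every* run, because a wrong prediction halves the likelihood.

Exchanging two sums then finishes the proof. On sets it uses no outside result. On paths it uses only the deterministic routing algorithm [3] on which [12] also relies.

The two MLRB theorems of [12] need a correction. If the agent must keep travelling to *verify* a goal that it has already reached, their ratios contradict known hardness results for set cover. We prove those ratios for the cost of reaching the goal on all instances, and for the total cost when no verification is needed. We also prove a corrected ratio for the total cost of RAC on all instances.

## 2 Related Work

The ingredients of the proof have a long history. Following an optimal policy along majority observations is used by Gupta, Nagarajan and Ravi [11] and in [12]. Guillory and Bilmes sum coverage over the consistent scenarios in [9] and multiply two residual functions in [10]. Grammel et al. [7] take one factor of that product to be the likelihood, and our potential combines these constructions. Charging greedy steps to a logarithmic decrease is classical [17] and is applied to average-case active learning in [8]. The area estimate in Lemma 2 is in the spirit of min-sum set cover [5].

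The closest result on sets is the bound of [7], which has the same order as our Theorem 2 for objectives determined by the history. It is obtained by establishing adaptive submodularity and invoking the general theorem on adaptive greedy covering [6]; see also [1]. We need neither step. Szyfelbein [15] recently simplified the analysis of optimal decision trees and adaptive set cover, using recursive splitting on a set domain.

On paths, Navidi, Kambadur and Nagarajan [13] bound the cost of reaching the goal with no likelihood condition, and against a stronger benchmark than ours. Tan, Ghuge and Nagarajan [16] treat limited adaptivity. Both compare the non-completion probabilities of two policies across time scales and divide states into three types. Their ratios depend on the number of scenarios, so they do not imply Theorem 1. Our contribution is the direct analysis: a bound on progress along every run makes these comparisons unnecessary.

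## 3 Preliminaries

Let $X$ be a finite set of actions and $O$ a set of observations. A *scenario* is a map $\phi:X\to O$. The true scenario $\Phi$ is drawn from a prior $p$, given as a list of $m$ scenarios with positive rational probabilities. As in the stopping rule of RAC, only these scenarios count. Let $\delta$ be the least probability and $P$ a common denominator, so that $m\le 1/\delta\le P$.

A *history* $\psi$ records the observations at a set $\operatorname{dom}(\psi)$ of actions. We write $\phi\sim\psi$ if $\phi$ agrees with this record, and we call $p(\psi)=\mathbb P[\Phi\sim\psi]$ its *likelihood*.

The objective $f(S,\phi)$ is given by an oracle and takes integer values in $[0,Q]$, where $Q\ge1$. Throughout, $f(\cdot,\phi)$ is monotone and submodular for every $\phi$. The *deficit* of $\phi$ at $\psi$ is

$$u(\psi,\phi)=f(X,\phi)-f(\operatorname{dom}(\psi),\phi).$$

A scenario is *covered* if its deficit is zero. A history is *complete* if every scenario consistent with it is covered. This includes the case in which none is consistent.

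On *paths*, $X$ is a metric space, and the agent starts at $r\in X$ and pays the distance travelled. On *sets*, each action has a fixed nonnegative cost. Let $C(\pi,\phi)$ be the cost of policy $\pi$ in scenario $\phi$.

**Problem 1.** *Among the policies that cover the true scenario before stopping, find one that minimizes $C(\pi)=\mathrm E[C(\pi,\Phi)]$.*

We fix an optimal policy $\pi^*$ and write $C^*$ for the random variable $C(\pi^*,\Phi)$. We write $C_{\rm goal}(\pi)$ for the expected cost that $\pi$ incurs until $\Phi$ is first covered.

A *tour* $\tau$ is a closed walk from $r$ or, on sets, any list of actions. We identify it with its set of actions and denote its cost by $c(\tau)$. Our policies take all free actions, such as observing at $r$, at the outset. The symbol $\log$ means $\log_2$, and logarithms inside $O(\cdot)$ are taken to be at least 1.

## 4 Classes of Functions

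We recall the two conditions of [12]. Let $U(\psi)$ be the largest value of $Q-f(\operatorname{dom}(\psi),\phi)$ over the uncovered scenarios $\phi\sim\psi$, or zero if there are none. The function $f$ satisfies *MLRB* with constant $K>1$ if, whenever $\psi'$ extends $\psi$,

$$p(\psi')\le p(\psi)/2\quad\Longrightarrow\quad U(\psi')\le U(\psi)/K. \tag{1}$$

The exception that [12] makes for covered scenarios is built into $U$. By integrality, $1\le U(\psi)\le Q$ for every incomplete $\psi$. Theorem 1 uses only this fact and (1), so it also holds if $U$ is the maximum over all consistent scenarios.

The function $f$ satisfies *MLB* with constant $G$ if, for all $\psi$ and all $\phi,\phi'\sim\psi$,

$$f(X,\phi)-f(\operatorname{dom}(\psi),\phi')\le G\,p(\psi).$$

Taking $\phi'=\phi$ shows that every incomplete history has $p(\psi)\ge1/G$.

An instance is *self-certifying* [6] if a history that covers one consistent scenario covers them all. The agent then knows when it has reached its goal.

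**Example.** Both objectives in the experiments of [12] are self-certifying. Version space reduction is covered exactly when one scenario remains. Gibbs error is covered exactly when the remaining scenarios lie in one equivalence class.

## 5 Algorithm

Define the *potential*

$$W(\psi)=p(\psi)\sum_{\phi\sim\psi}p(\phi)\,u(\psi,\phi).$$

It vanishes exactly on complete histories. Neither of its two factors increases when the history is extended.

At an incomplete history $\psi$, let $z(x)$ be a most likely observation at $x$ given $\psi$. The map $z$ need not be one of the scenarios. For $S\subseteq X$, define the *predicted history* and the *gain*

$$\psi_S=\psi\cup\{(x,z(x)):x\in S\},\qquad g(S)=1-\frac{W(\psi_S)}{W(\psi)}.$$

**Proposition 1.** *The gain $g$ is monotone and submodular, with $g(\operatorname{dom}(\psi))=0$ and $g(X)=1$.*

Call a tour *$\rho$-greedy* if its ratio $g(\tau)/c(\tau)$ is within a factor $\rho$ of the best ratio among tours of positive cost. On sets, the best single action is 1-greedy by submodularity. On paths we use the following result.

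**Routing theorem** (Calinescu and Zelikovsky [3]; stated in ratio form in [16, Section 2]). *Fix $\epsilon>0$. Given a finite metric space $X$, a root $r$, and an oracle for a nonnegative monotone submodular function $g$ with $g(\{r\})=0$, a $\rho$-greedy tour with $\rho=O((\log|X|)^{2+\epsilon})$ can be found in polynomial time.*

---

**Algorithm 1**

**while** the current history $\psi$ is incomplete **do**

1. Find a $\rho$-greedy tour $\tau$ for the gain $g$ at $\psi$.
2. Traverse $\tau$ and add its observations to $\psi$.

---

Each tour has positive gain and therefore contains a new action. A run thus has at most $|X|$ tours, and the whole policy is computed in polynomial time. The algorithm does not need to know $Q$, $K$ or $G$.

## 6 Analysis

Let $\pi$ be the policy of Algorithm 1. Put $\beta=4\rho$ on paths and $\beta=2$ on sets. All proofs are in the supplementary material.

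**Theorem 1.** *If $f$ satisfies MLRB, then*

$$C_{\rm goal}(\pi)\le\beta\,(1+\ln 4Q)(1+\log_KQ)\,C(\pi^*).$$

*On self-certifying instances the same bound holds for $C(\pi)$.*

**Theorem 2.** *On every instance,*

$$C(\pi)\le\beta\,\bigl(1+\log(Q/\delta^2)\bigr)\,C(\pi^*).$$

*If $f$ satisfies MLB, then $Q/\delta^2$ may be replaced by $QG/\delta$.*

These match or improve the four ratios of [12], the third for $Q\ge2$. The MLRB rows are meant in the sense of Theorem 1.

| Theorem of [12] | Ratio stated there | Ratio proved here |
|---|---|---|
| 1 (paths, MLRB) | $O((\log\lvert X\rvert)^{2+\epsilon}\log Q\log_KQ)$ | $4\rho(1+\ln4Q)(1+\log_KQ)$ |
| 2 (paths, MLB) | $O((\log\lvert X\rvert)^{2+\epsilon}\log(PQ)\log G)$ | $4\rho(1+\log(P^2Q))$ |
| 3 (sets, MLRB) | $4(1+\ln Q)(1+\log_KQ)$ | $2(1+\ln4Q)(1+\log_KQ)$ |
| 4 (sets, MLB) | $4(2+\ln(Q/\delta))(1+\log G)$ | $2(1+\log(QG/\delta))$ |

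Better routing improves the path bounds directly. For example, running the algorithm of Belgi and Nutov [2, Theorem 3] with doubling budgets gives $\rho=O(\log|X|)$.

The MLRB ratios cannot be expected for the total cost on all instances, whatever polynomial-time algorithm is used.

**Proposition 2.** *Suppose a polynomial-time algorithm achieves $C(\pi)\le\gamma\,C(\pi^*)$ on all MLRB instances with $Q=K=2$ and at most $n+1$ actions, on either sets or paths. Then set cover with $n$ sets has a polynomial-time $3\gamma$-approximation.*

Without qualification, Theorem 3 of [12] would thus approximate set cover within a constant, which is NP-hard [4]. Its Theorem 1 would give a ratio polylogarithmic in the number $n$ of sets. Nelson [14] rules out even $2^{\log^{1-o(1)}n}$ unless SAT has subexponential-time algorithms. The gap in [12] is that an average over scenarios is passed to a covering procedure whose guarantee assumes integer values.

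## 7 Application: Recursive Adaptive Coverage

The lemmas also apply to RAC itself. At an incomplete history $\psi$, RAC plans an approximately shortest tour $\tau$ whose predicted history meets a target.

- Under MLRB, the target is $U(\psi_\tau)\le U(\psi)/K$.
- Under MLB, one target is that $\psi_\tau$ be complete and another is $p(\psi_\tau)\le p(\psi)/2$. RAC plans for each feasible target and takes the cheaper tour.

RAC follows the tour until it ends or yields an observation of probability at most $1/2$ given $\psi$. It then returns to $r$ and repeats. (The pseudocode in [12] shifts $f$ separately in each scenario between calls. We use a common shift, which is needed for MLRB to apply in later calls.)

**Theorem 3.** *On paths, if the tours of RAC are $\alpha$-approximate, its expected total cost is at most $4\alpha(1+\log_KQ)\,C(\pi^*)$ under MLRB and at most $4\alpha(1+\log G)\,C(\pi^*)$ under MLB. In polynomial time one can achieve $\alpha=O(\rho\log(mQ))$ and $\alpha=O(\rho\log(PQ))$, respectively.*

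This is Theorem 2 of [12] as stated, together with its Theorem 1 with the factor $\log Q$ corrected to $\log(mQ)$.

## 8 Conclusion

One greedy rule and one potential give the guarantees for ASO on both sets and paths. The comparison with the optimal policy uses no likelihood condition. MLRB enters only to count how often the likelihood can halve, and MLB only to bound how small it can become.

# Supplementary Material

Sections A.1 and A.2 contain the whole proof of Theorems 1 and 2.

## A.1 The Gain Function

*Proof of Proposition 1.* The two stated values follow from the definition. Expand the potential as

$$W(\psi_S)=\sum_{\phi,\phi'\sim\psi}p(\phi)p(\phi')\cdot\mathbf 1[\phi=\phi'=z\text{ on }S]\;u(\psi_S,\phi).$$

Consider how much the indicator times the deficit decreases when $x$ is added to $S$. If the indicator is already zero, the decrease is zero. Otherwise it is the marginal value of $x$ for $f(\cdot,\phi)$ at $\operatorname{dom}(\psi_S)$ when $\phi(x)=\phi'(x)=z(x)$, and it is $u(\psi_S,\phi)$ when not. In each case the decrease is nonnegative and nonincreasing in $S$. Hence $g$ is monotone and submodular. $\square$

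## A.2 Adaptive Stochastic Optimization on Paths and Sets

We first extract a tour from the optimal policy.

**Lemma 1.** *Let $\psi$ be incomplete and $s\ge0$. There is a tour $\sigma$ of cost at most $2s$ (at most $s$ on sets) such that $\psi_\sigma$ is complete or*

$$p(\psi_\sigma)/p(\psi)\le\mathbb P[C^*>s\mid\psi].$$

*Proof.* Run $\pi^*$ from its beginning, answer each action $x$ with $z(x)$, and let $\sigma$ be the actions taken so far. Every $\phi\sim\psi_\sigma$ would produce this same run. While $\psi_\sigma$ is incomplete, one such $\phi$ is uncovered, so $\pi^*$ has a next action.

Stop when $\psi_\sigma$ is complete or the next action would raise the cost above $s$. In the latter case $C(\pi^*,\phi)>s$ for every $\phi\sim\psi_\sigma$, which gives the inequality. On paths, returning to $r$ at most doubles the cost. $\square$

This bounds the cost of a greedy tour in terms of its gain.

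**Lemma 2.** *The tour $\tau$ that Algorithm 1 chooses at $\psi$ satisfies $c(\tau)\le\beta\,g(\tau)\,\mathrm E[C^*\mid\psi]$.*

*Proof.* Consider paths, and let $\lambda>0$ be the best ratio of gain to cost. The tour $\sigma$ of Lemma 1 has gain 1 if $\psi_\sigma$ is complete. In any case its gain is at least $1-p(\psi_\sigma)/p(\psi)$, because the second factor of $W$ cannot increase. Thus, for every $s\ge0$,

$$\mathbb P[C^*\le s\mid\psi]\le g(\sigma)\le2\lambda s.$$

It follows that

$$\mathrm E[C^*\mid\psi]\ge\int_0^{1/(2\lambda)}(1-2\lambda s)\,ds=\frac1{4\lambda}\ge\frac{c(\tau)}{4\rho\,g(\tau)}.$$

On sets, replace $2\lambda$ by $\lambda$ and $\rho$ by 1. $\square$

Next we add such bounds over the whole policy. Let $H$ be the set of histories at which a given deterministic policy begins a tour. Its run in scenario $\phi$ passes through $\psi\in H$ exactly when $\phi\sim\psi$. In particular, $\psi$ is reached with probability $p(\psi)$.

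**Lemma 3.** *Suppose that numbers $c_\psi,b_\psi$ satisfy $c_\psi\le b_\psi\,\mathrm E[C^*\mid\psi]$ for all $\psi\in H$, and that the $b_\psi$ sum to at most $L$ along every run. Then $\sum_{\psi\in H}p(\psi)c_\psi\le L\,C(\pi^*)$.*

*Proof.*

$$\sum_{\psi\in H}p(\psi)c_\psi\le\sum_{\psi\in H}b_\psi\sum_{\phi\sim\psi}p(\phi)C(\pi^*,\phi)=\sum_\phi p(\phi)C(\pi^*,\phi)\sum_{\psi\in H:\,\phi\sim\psi}b_\psi\le L\,C(\pi^*).\qquad\square$$

It remains to sum the gains along one run of Algorithm 1. Suppose the run takes tours $\tau_1,\dots,\tau_T$, with gains $g_1,\dots,g_T$, from the incomplete histories $\psi_1,\dots,\psi_T$. Either every observation on $\tau_t$ is as predicted, or one of them has probability at most $1/2$ given $\psi_t$. So for each $t<T$,

$$W(\psi_{t+1})=(1-g_t)W(\psi_t)\qquad\text{or}\qquad p(\psi_{t+1})\le p(\psi_t)/2. \tag{2}$$

*Proof of Theorem 1.* Let $a_t$ be the probability, given $\psi_t$, that $\Phi$ is still uncovered. Then $C_{\rm goal}(\pi)\le\mathrm E\sum_ta_t\,c(\tau_t)$. On a self-certifying instance every $a_t$ equals 1, so the same expression bounds $C(\pi)$. Apply Lemmas 2 and 3 with $c_{\psi_t}=a_tc(\tau_t)$ and $b_{\psi_t}=\beta a_tg_t$. It then suffices to show that, along every run,

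$$\sum_ta_tg_t\le(1+\ln4Q)(1+\log_KQ).$$

Cut the run into blocks. A new block starts whenever the likelihood has fallen to at most half its value at the start of the current block. By (1) and $1\le U\le Q$, there are at most $1+\log_KQ$ blocks.

In a block that starts at $\psi_j$, put $y_t=4W(\psi_t)/p(\psi_j)^2$. Deficits are integers in $[0,Q]$, so

$$a_t\,p(\psi_t)^2\le W(\psi_t)\le Q\,p(\psi_t)^2.$$

Within the block we have $p(\psi_j)/2<p(\psi_t)\le p(\psi_j)$, and hence $a_t\le y_t\le4Q$.

By (2), consecutive steps of the block satisfy $y_{t+1}=(1-g_t)y_t$. The intervals $[(1-g_t)y_t,\,y_t]$, of lengths $g_ty_t$, therefore have disjoint interiors. Since $\min(1,1/y)$ is nonincreasing, summing over the block gives

$$\sum_t a_tg_t\le\sum_t g_ty_t\min(1,1/y_t)\le\int_0^{4Q}\min(1,1/y)\,dy=1+\ln4Q.\qquad\square$$

*Proof of Theorem 2.* Both cases of (2) give $W(\psi_{t+1})\le2^{-g_t}W(\psi_t)$, since $0\le g_t\le1$. Also $W(\psi_1)\le Q$, and $W(\psi_T)\ge\delta\,p(\psi_T)$ because $\psi_T$ is incomplete. Counting the last gain as 1,

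$$\sum_tg_t\le1+\log\frac{Q}{\delta\,p(\psi_T)}.$$

We always have $p(\psi_T)\ge\delta$, and under MLB we have $p(\psi_T)\ge1/G$. Apply Lemmas 2 and 3 with $c_{\psi_t}=c(\tau_t)$ and $b_{\psi_t}=\beta g_t$. $\square$

## A.3 Recursive Adaptive Coverage

*Proof of Theorem 3.* An extension of $\psi$ that is complete, or has at most half the likelihood of $\psi$, meets a target of RAC. Under MLRB this follows from (1). Lemma 1 with $s=2\,\mathrm E[C^*\mid\psi]$, together with Markov's inequality, therefore gives a tour of cost at most $4\,\mathrm E[C^*\mid\psi]$ whose predicted history meets a target. So the call at $\psi$ costs at most $4\alpha\,\mathrm E[C^*\mid\psi]$.

The actual history after the call either equals the predicted one or has at most half the likelihood of $\psi$, so it too meets a target. Every run thus has at most $1+\log_KQ$ calls under MLRB, or $1+\log G$ calls under MLB. Lemma 3 with $b_\psi=4\alpha$ gives both bounds.

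It remains to bound $\alpha$. Each target has the form $h(\tau)=0$, where $h$ takes integer values in $[0,N]$ and $h(\emptyset)-h$ is monotone submodular.

- For completeness, take $h(S)=\sum_{\phi\sim\psi_S}u(\psi_S,\phi)$ and $N=mQ$. Submodularity follows as in Section A.1.
- For the MLRB target, take the same sum with $f$ replaced by $\min(f,\lceil Q-U(\psi)/K\rceil)$.
- For halving, take $h(S)=P\max(0,\,2p(\psi_S)-p(\psi))$ and $N=P$. Here $h(\emptyset)-h$ is a truncated weighted coverage function.

Concatenate $\rho$-greedy tours for the remaining decrease in $h$ until $h$ vanishes. Let $\ell$ be the length of the shortest tour that meets the target. A step that lowers $h$ from $k$ to $k'$ costs at most $\rho\ell(k-k')/k$, and these costs sum to at most $\rho\ell(1+\ln N)$. Since $m\le P$, the stated values of $\alpha$ follow. $\square$

## A.4 The Cost of Verifying the Goal

*Proof of Proposition 2.* Take a set cover instance with optimum $k$, and merge elements that lie in exactly the same sets. Make each set an action of cost 1 or, on paths, a leaf of a star with unit edges and center $r$.

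One scenario $\phi_0$, of probability $2/3$, shows 0 everywhere. The remaining probability is shared equally by scenarios $\phi_e$, one for each element $e$, where $\phi_e$ shows 1 exactly at the sets containing $e$. Let $f(S,\phi)=2$ if $\phi$ shows a 1 in $S$, and let $f(S,\phi)=0$ otherwise. This function is pointwise monotone and submodular.

A history of likelihood at most $1/2$ excludes $\phi_0$. It therefore contains a 1, and every consistent scenario has value 2. Thus MLRB holds with $Q=K=2$.

Visiting an optimal cover is a feasible policy, so $C(\pi^*)\le2k$. Conversely, the sets that a feasible policy $\pi$ visits in scenario $\phi_0$ form a cover. If they missed an element $e$, then $\pi$ would behave identically in $\phi_e$ and leave it uncovered. This cover has size at most $C(\pi,\phi_0)\le\tfrac32C(\pi)\le3\gamma k$. $\square$
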